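\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,algorithm,algorithmic,geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bS}{\boldsymbol{\Sigma}}
\newcommand{\Jac}{\mathcal{J}}
\newcommand{\be}{\bar\eta}
\newcommand{\bg}{\bar\gamma}
\newcommand{\loss}{\mathbf{loss}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
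\newtheorem{fact}{Fact}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{End-to-End Training Minimizes the Contrastive Loss\\ of Two Deep ReLU Encoders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
End-to-end contrastive learning trains two networks on a loss that is non-convex even as a function of their outputs. For deep ReLU encoders, Wen (2020) proved that gradient descent finds an $\varepsilon$-stationary solution in $O(\varepsilon^{-4})$ iterations, at a width polynomial in the sample size $n$ and in $1/\varepsilon$. We prove that the same algorithm brings the loss itself below $\varepsilon$ in $\widetilde O(\varepsilon^{-1})$ iterations. With equal step sizes, it suffices that the width and the output dimension be polynomial in the dimension of the data, the depth and the inverse separation, and polylogarithmic in $n$ and $1/\varepsilon$. This also holds for minibatches with sampled negatives. With a smaller step size for the query encoder, we obtain global convergence at polynomial width in every output dimension $d\ge2$. For $d=1$ the loss is bounded away from zero.
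\end{abstract}

\section{Introduction}

Contrastive learning is a standard way to pretrain representations without labels \citep{oord,wu,moco}. In its end-to-end form, a query encoder and a key encoder are trained together so that the query $q_i$ of each data point selects its own key $k_i$ from among the keys of a random set $\mathcal N$ of other points. The loss is
\[
\E_{i,\mathcal N}\log\Bigl(1+\sum_{j\in\mathcal N}\exp\bigl(q_i^\top(k_j-k_i)\bigr)\Bigr).
\]

The theory of wide networks shows that their outputs follow a preconditioned gradient descent. In supervised learning the loss is convex in the outputs, and global convergence follows. The contrastive loss lacks this convexity, because queries and keys are multiplied. \citet[Theorem 4.2]{wen} studied it for $n$ points at mutual distance at least $\delta$, with $k$ negatives and encoders of depth $L$, width $m$ and output dimension $d\ge\Omega(\log^2m)$. That theorem makes the gradient with respect to the outputs at most $\varepsilon$ on average over $T$ iterations, where\footnote{The appendix of \citet{wen} restates the width with $n^{12}$. Our comparisons hold for either exponent.}
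\begin{equation}\label{eq:wen}
m\ge\widetilde\Omega\bigl(n^{15}L^{12}\delta^{-5}\varepsilon^{-2}\bigr),\qquad
T=\Theta\bigl(n^{10}L^2k\,\delta^{-3}\varepsilon^{-4}\bigr).
\end{equation}

A small gradient does not exclude collapse. If each encoder is constant, the gradient vanishes and the loss equals $\log(k+1)$, the loss of a random guess. This leads to the question: \textit{does end-to-end training avoid collapse and minimize the loss, and must the networks grow polynomially with the data set for it to do so?} Our contributions are the following.

\begin{itemize}
\item With equal step sizes, the last iterate has loss $\widetilde O(1/T)$. For data of dimension $r$, loss $\varepsilon$ is reached with width and output dimension $\mathrm{poly}(r,L,1/\delta,\log(n/\varepsilon))$. Separated data sets can have size exponential in $r$, and on them this is exponentially smaller than \eqref{eq:wen}. The result covers stochastic training with sampled negatives, which \citet{wen} left aside.
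\item With a slower query encoder, gradient descent converges globally for every $d\ge2$, which is the exact threshold. For $d=\Theta(\log^2m)$, it reaches loss $\varepsilon$ with width $\widetilde O(n^8L^{11}\delta^{-6})$ in $\widetilde O(n^5\delta^{-3}\varepsilon^{-1})$ iterations.
\end{itemize}

\section{Related Work}

\subsection*{Unsupervised Contrastive Learning}

The closest work is \citet{wen}, whose architecture, initialization, loss and data assumptions we keep. \citet{merad} obtained loss $\varepsilon$ for a single deep encoder at width $\mathrm{poly}(n,L,1/\delta)\,d/\varepsilon$ in $O(\varepsilon^{-2})$ iterations. They assume that the output norms stay between two positive constants and that no sample occurs in two triplets. In our setting every point is a negative for every other, so gradients can cancel, and nothing is assumed about the trajectory. \citet{anil} showed that the tangent kernel of a two-layer contrastive model is stable for cosine similarity, but can change quickly for a linear loss of dot products.

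Feature learning has been analyzed for shallow encoders under generative models of the data \citep{wenli,renli}. For free embeddings, \citet{bangachev} describe the configurations with vanishing loss, and \citet{zhu} prove that regularized cross-entropy has a benign landscape when the dimension exceeds the number of classes. Here that condition would read $d>n$.

\subsection*{Optimization of Deep Learning}

We work in the tangent kernel regime \citep{jacot,als,zougu} and use the perturbation bounds of \citet{als}. Polylogarithmic width is known for supervised classification under a margin assumption \citep{ji,chen}. From those papers we borrow the idea of measuring progress by the derivative of the loss. Their proofs rely on convexity in the outputs.

Gradient flow on a product of two matrices conserves the difference of their Gram matrices \citep{ach,duhulee}. \citet{min} derive convergence rates from the spectrum of this difference. Applied directly to our random outputs, such an argument needs $d$ of order $n$. We use the same symmetry, but apply it to the linear map that propagates the outputs, and this allows $d\ll n$. Separating two step sizes, as in our second theorem, is a known device; see \citet{marion}.

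\section{Preliminaries}

\subsection{Notations}

For a matrix $A$, we write $\|A\|$ for the spectral norm, $\|A\|_1=\sum_{ij}|A_{ij}|$ and $\|A\|_\infty=\max_{ij}|A_{ij}|$. The largest Euclidean norm of a row is $|A|$, and the largest $\ell_1$ norm of a row is $\|A\|_{\rm row}$. Thus $|AZ|\le\|A\|_{\rm row}|Z|$. For vectors and lists of parameters, $\|\cdot\|$ is the Euclidean norm. The entrywise product is $\circ$. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $\widetilde O$ hides logarithmic factors.

\subsection{Problem Setup}

\begin{definition}[Architecture and initialization]
Let $L\ge2$ and let $\sigma$ be the ReLU. The query encoder is
\[
f^q_\W(\x)=\W_L\,\sigma(\W_{L-1}\cdots\sigma(\W_0\x)),
\]
with $\W_0\in\R^{m\times\mathfrak b}$, $\W_L\in\R^{d\times m}$ and all other matrices in $\R^{m\times m}$. The key encoder $f^k_\theta$ has the same form. All initial entries are independent centered Gaussians, of variance $1/d$ in the last layer and $2/m$ elsewhere.
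\end{definition}

Let $S=\{\x_1,\dots,\x_n\}$. The matrices $X,Q,K$ have rows $\x_i$, $q_i=f^q_\W(\x_i)$ and $k_i=f^k_\theta(\x_i)$. Put $Y=QK^\top$, and let $Z\in\R^{2n\times d}$ be $Q$ stacked on $K$.

\begin{definition}[Contrastive loss]
Fix $1\le k<n$. A \emph{sample} $\xi=(i,\mathcal N)$ consists of an index $i$ and a $k$-subset $\mathcal N$ of $[n]\setminus\{i\}$. Its loss is
\[
\ell_\xi(Y)=\log\Bigl(1+\sum_{j\in\mathcal N}e^{Y_{ij}-Y_{ii}}\Bigr).
\]
A \emph{batch} is a probability distribution $\pi$ on samples, and $\ell_\pi=\E_{\xi\sim\pi}\ell_\xi$. The training loss $L_S(\W,\theta)$ is the loss of the uniform distribution.
\end{definition}

\begin{algorithm}[H]
\caption{End-to-end training}\label{alg}
\begin{algorithmic}
\FOR{$t=0,\dots,T-1$}
\STATE Choose a batch $\pi_t$ whose conditional mean, given the past, is uniform.
\STATE $\W^{(t+1)}=\W^{(t)}-\eta\nabla_\W\ell_{\pi_t}$ and $\theta^{(t+1)}=\theta^{(t)}-\gamma\nabla_\theta\ell_{\pi_t}$, both evaluated at $(\W^{(t)},\theta^{(t)})$.
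\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{remark}
We speak of \emph{gradient descent} when every $\pi_t$ is uniform. This is Algorithm 1 of \citet{wen}. One may also draw a single uniform sample, or draw $k+1$ points and contrast each with the other $k$. Gradients are computed by back-propagation with $\sigma'(0)=1$.
\end{remark}

We rescale the parameters and step sizes as
\[
w=\sqrt{\tfrac{mL}{2d}}\,(\W-\W^{(0)}),\quad v=\sqrt{\tfrac{mL}{2d}}\,(\theta-\theta^{(0)}),\quad
\be=\tfrac{mL}{2d}\,\eta,\quad \bg=\tfrac{mL}{2d}\,\gamma .
\]
Algorithm~\ref{alg} then takes steps $\be,\bg$ in $w,v$. We denote by $\Jac_i(w)$ the back-propagation Jacobian of $q_i$ in $w$, and use the same symbol for the key encoder.

\begin{definition}[Limiting kernels]
Let $\varrho(u)=\frac1\pi\bigl(\sqrt{1-u^2}+u(\pi-\arccos u)\bigr)$ be the arc-cosine kernel \citep{cho}, and let $F_l$ be its $l$-th iterate. Applying functions entrywise, put $\Sigma_l=F_l(XX^\top)$ and
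\[
\Sigma=\Sigma_L,\qquad H_l=\Sigma_l\circ\varrho'(\Sigma_l)\circ\cdots\circ\varrho'(\Sigma_{L-1}),\qquad H=\frac1L\sum_{l=0}^{L-1}H_l .
\]
We write $\bH=\diag(H,H)$ and $\bS=\diag(\Sigma,\Sigma)$.
\end{definition}

Here $\Sigma$ is the limiting Gram matrix of the last hidden layer and $H$ is the tangent kernel. Both have unit diagonal.

\subsection{Assumptions}

The following two assumptions are in force throughout.

\begin{assumption}[Normalization]
$\|\x_i\|=1$ for all $i$.
\end{assumption}

\begin{assumption}[Non-degeneracy]
$\|\x_i-\x_j\|\ge\delta$ for all $i\ne j$, where $0<\delta\le1/L$.
\end{assumption}

\begin{remark}
The bound $\delta\le1/L$ can be arranged by decreasing $\delta$. We let $r$ be the least dimension of a linear subspace that passes within $\delta/4$ of every $\x_i$. Always $r\le\min(n,\mathfrak b)$. The projections onto this subspace are $\delta/2$-separated, so a volume comparison gives $\log n\le r\log(5/\delta)$.
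\end{remark}

\section{Main Theory}

\begin{definition}[Gradients and error rate]
For a batch $\pi$, let
\[
G=\nabla_Y\ell_\pi,\qquad g=\E_{\xi\sim\pi}\bigl[1-e^{-\ell_\xi}\bigr],\qquad
\bG=\begin{pmatrix}0&G\\G^\top&0\end{pmatrix}.
\]
Thus $g$ is the softmax probability of choosing a wrong key, and $\nabla_Z\ell_\pi=\bG Z$. At iteration $t$ we write $\ell_t,G_t,g_t$ for the uniform batch and $\hat\ell_t,\hat G_t,\hat g_t$ for $\pi_t$. The criterion of \citet{wen} is the average norm of $\loss^{(t)}=\bG_tZ_t$.
\end{definition}

Put $\Lambda=\log(nmT)$. Below, $c_0$ is a sufficiently small absolute constant, and $C_0$ is an absolute constant that is sufficiently large given $c_0$. The constants $c,C$ do not depend on them.

\begin{theorem}[Equal step sizes]\label{thm:equal}
Let $p\in(0,1/3]$ and $N\ge C_0\,p^{-1}rL^7\delta^{-10}\Lambda^7$. Suppose that
\[
d\ge C_0N^5\Lambda,\qquad m\ge C_0\,dL^{11}N^{27}\Lambda^6,\qquad 0<\be=\bg\le\frac1{8N^4}.
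\]
Then, with probability at least $1-2p-O(m^{-1})$, Algorithm~\ref{alg} satisfies
\[
L_S(\W^{(T)},\theta^{(T)})\le\frac N{\be T},\qquad
\frac1T\sum_{t<T}\|\loss^{(t)}\|_F\le\frac{N^{3/2}}{\be T}.
\]
For gradient descent one may take $p=1/3$, and the probability is $1-O(m^{-1})$.
\end{theorem}

With the largest allowed step, $T=\lceil8N^5/\varepsilon\rceil$ iterations give loss at most $\varepsilon$. The number of negatives does not appear, and $n$ and $1/\varepsilon$ enter $N,d,m$ only through $\Lambda$. Since $\log n\le r\log(5/\delta)$, the sample size can be removed from the conditions altogether. The exponents are large and we have not optimized them, so the width improves on \eqref{eq:wen} when $n$ or $1/\varepsilon$ is large compared with $r$, $L$ and $1/\delta$. For gradient descent with these steps the rate $1/T$ is tight up to a factor $O(N^2)$; see Appendix~\ref{app:descent}.

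Theorem~\ref{thm:equal} asks more of $d$ than \citet{wen} does. The next theorem covers all $d\ge2$, with much smaller exponents.

\begin{theorem}[Every output dimension]\label{thm:alld}
Let $d\ge2$, $p\in(0,1)$, $\zeta=(n^2/p)^{1/(d-1)}$ and $M\ge C_0\,\zeta^2n^5\delta^{-3}\Lambda^5$. Suppose that
\[
m\ge C_0\,dL^{11}Mn^3\delta^{-3}\Lambda^8,\qquad \bg=c_0/\Lambda,\qquad 0<\be\le M^{-2}.
\]
Then, with probability at least $1-p-O(m^{-1})$, gradient descent satisfies
\[
L_S(\W^{(T)},\theta^{(T)})\le\frac MT,\qquad \frac1T\sum_{t<T}\|\loss^{(t)}\|_F\le\frac{CM^{3/2}}T .
\]
\end{theorem}

For $d=\Theta(\log^2m)$ and $p=1/m$ we have $\zeta=O(1)$. Loss $\varepsilon$ then needs width $\widetilde O(n^8L^{11}\delta^{-6})$ and $\widetilde O(n^5\delta^{-3}\varepsilon^{-1})$ iterations. In these two expressions, the only exponent larger than in \eqref{eq:wen} is that of $1/\delta$ in the width. The price is that the queries move little, although they are updated at every iteration.

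\begin{remark}
If $Y_{ij}\ge Y_{ii}$ for some $j\neq i$, then $L_S\ge k\log2/(n(n-1))$. Below this level, every query therefore prefers its own key to all others. If $d=1$ and $n\ge3$, a median key $k_i$ has $q_i(k_j-k_i)\ge0$ for some $j\ne i$, so no parameters go below this level. Hence $d\ge2$ is necessary.
\end{remark}

\subsection{Main Technical Lemmas}

Lemma~\ref{lem:kernel} gives $H\preceq\kappa\Sigma$ with $\kappa=C\delta^{-3}\log^{3/2}(2n)$. In the setting of Theorem~\ref{thm:equal}, put
\[
\mu=\frac{c\,\delta^2}{L^3\sqrt{\kappa r}},\qquad A_t=\be\sum_{s<t}\hat g_s,\qquad \bar A=\frac N{80L\kappa\Lambda},
\]
where the constant in $\mu\le1$ is fixed in \eqref{eq:margin}. The condition on $N$ gives
\begin{equation}\label{eq:budget}
p\bar A\ge16\Lambda^3/\mu^2,\qquad\text{and in particular } N\ge\mu^{-2}.
\end{equation}
The first lemma excludes collapse while the accumulated error rate $A_t$ is within the budget $\bar A$.

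\begin{lemma}[Gradient bounds]\label{lem:grad}
In the setting of Theorem~\ref{thm:equal}, with probability $1-O(m^{-1})$ over the initialization, the following hold for all sequences of batches and all $t\le T$ with $A_t\le\bar A$:
\[
\text{(a) }|Z_t|\le2\sqrt N,\qquad
\text{(b) }\be\sum_{s<t}\hat\ell_s\le(\Lambda+1)A_t+1,\qquad
\text{(c) }\|H^{1/2}G_t^\top Q_t\|_F\ge2\mu g_t .
\]
\end{lemma}

\begin{lemma}[Descent]\label{lem:descent}
On the same event, if $t<T$ and $A_t\le\bar A-1$, then the expectation over $\pi_t$ satisfies $\E_t\ell_{t+1}\le\ell_t-\be\mu^2g_t^2$.
\end{lemma}

For Theorem~\ref{thm:alld} we use a geometric substitute for part (c).

\begin{lemma}[Gradient bound from separated queries]\label{lem:sep}
If $\dist(q_i,\R q_j)\ge\nu>0$ for all $i\neq j$, then the uniform batch satisfies
\[
\|G^\top Q\|_F\ge\frac\nu{\sqrt n}\min\Bigl\{\frac{L_S}{n(1+\log n)},\frac1{2n^2}\Bigr\}.
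\]
\end{lemma}

Lemmas~\ref{lem:grad} and~\ref{lem:sep} are proved in Appendix~\ref{app:grad}, and Lemma~\ref{lem:descent} in Appendix~\ref{app:descent}.

\section{Proof Techniques}

\subsection{Key Facts}

The first three facts hold for every batch. It suffices to check them for one sample $(i,\mathcal N)$ and average. Let $p_j$ be the softmax probability of $j\in\mathcal N$. The gradient of that sample is supported on row $i$, with entries $p_j$ at $j\in\mathcal N$ and $-\sum_jp_j=-(1-e^{-\ell_\xi})$ at $i$. This gives the first fact.

\begin{fact}\label{f:G}
The rows of $G$ sum to zero, and its off-diagonal entries are nonnegative with sum $g$. Hence $\|G\|_1=2g$ and $\tr G=-g$. Also $g\le\min(1,\ell_\pi)$, and the norms of the rows of $\bG Z$ sum to at most $4g|Z|$.
\end{fact}

\begin{fact}\label{f:convex}
$\ell_\pi(Y)-\ip{G,Y}\le\Lambda g+ke^{-\Lambda}$.
\end{fact}

Indeed, convexity in $Y$ gives $\ell_\pi(Y)+\ip{G,\Lambda I-Y}\le\ell_\pi(\Lambda I)\le ke^{-\Lambda}$.

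\begin{fact}\label{f:smooth}
$\ell_\pi(Y+\Delta)\le\ell_\pi(Y)+\ip{G,\Delta}+2\min\{1,ge^{2\|\Delta\|_\infty}\}\|\Delta\|_\infty^2$.
\end{fact}

The second derivative along the segment is a softmax variance, so it is at most $\sum_jp_j(\Delta_{ij}-\Delta_{ii})^2$. Along the segment each $p_j$ grows by a factor at most $e^{2\|\Delta\|_\infty}$. Taylor's formula gives the claim.

\begin{fact}\label{f:step}
$q_i(w+\Delta)-q_i(w)=\bar\Jac_i\Delta$, where $\bar\Jac_i=\int_0^1\Jac_i(w+s\Delta)\,ds$. The same holds for keys.
\end{fact}

Each pre-activation is continuous and piecewise polynomial in $s$. On each piece it either has finitely many zeros or vanishes together with its derivative. So back-propagation gives the true derivative for all but finitely many $s$.

\subsection{Proof Overview of Technical Lemmas}

\paragraph{Gradient bounds:}
Up to small errors, $Z_{t+1}=e^{-\be\bH\hat\bG_t}Z_t$. Thus $Z_t\approx\Psi Z_0$ for a $2n\times2n$ matrix $\Psi$. After a change of basis, $\Psi$ preserves the quadratic form $\diag(I,-I)$. If $Z_0Z_0^\top$ were equal to $\bS$, this would give $Q_tQ_t^\top\succeq H/\kappa$ and exclude collapse. But $Z_0$ has rank at most $d$, which may be far below $n$, and $\Psi$ depends on $Z_0$.

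We use the fact that $Z_0^\top$ nearly preserves the $\bS$-norm of \emph{all} vectors of small $\ell_1$ norm at once. It remains to bound $\|\Psi\|_{\rm row}$. Multiplying one-step bounds gives only $e^{2A_t}$. We get a polynomial bound from a trace potential. The preserved form makes this potential dominate the squared spectral norm of $\Psi$ and of its inverse in the new basis, while Fact~\ref{f:convex} makes it grow only linearly in $A_t$. A telescoping identity turns these spectral bounds into a bound on the rows. The same potential yields Lemma~\ref{lem:grad}(b).

\paragraph{Descent:}
Fact~\ref{f:smooth} bounds the curvature in terms of $g_t$, and a step has size proportional to $\hat g_t$. All errors, including sampling noise, are therefore small multiples of $g_t^2$ in expectation.

\subsection{Proof Sketch of Theorem~\ref{thm:equal}}

Consider gradient descent. The loss decreases, so Lemma~\ref{lem:grad}(b) gives $\be t\ell_t\le2\Lambda(A_t+1)$. Lemma~\ref{lem:descent} and Cauchy--Schwarz give $A_{2t}-A_t\le\sqrt{\be t\ell_t}/\mu$. Hence doubling $t$ raises $\sqrt{A_t+1}$ by at most $\sqrt\Lambda/\mu$. The budget is never exhausted, and the rate follows. Appendix~\ref{app:main} gives the full proof.

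\section{Conclusion and Future Work}

We have shown that end-to-end training of two deep ReLU encoders minimizes the contrastive loss at rate $\widetilde O(1/T)$, and that the network size need not grow polynomially in the sample size or the inverse accuracy. Two questions remain open.
\begin{itemize}
\item Our results do not cover equal step sizes when $d\ge2$ is below the bound of Theorem~\ref{thm:equal}.
\item Our results concern the training loss of instance discrimination. Augmented positive pairs and downstream performance need further arguments.
\end{itemize}

\clearpage
\appendix
\begin{center}\LARGE\textsc{Appendix}\end{center}

\section{Proof of the Main Theorems}\label{app:main}

\subsection{Proof of Theorem~\ref{thm:equal}}

Fix an initialization in the event of Lemma~\ref{lem:grad}. Expectations are over the batches. Let $\tau$ be the first $t\le T$ with $A_t>\bar A-1$, or $\infty$ if there is none. The increments of $A_t$ are at most $1$, so $A_{t\wedge\tau}\le\bar A$. The event $\{t<\tau\}$ is determined before $\pi_t$ is drawn. Define
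\[
u_t=\E[\ell_t1_{t<\tau}],\qquad y_t=\E[g_t1_{t<\tau}],\qquad a_t=\E A_{t\wedge\tau}=\be\sum_{s<t}y_s .
\]
Lemma~\ref{lem:descent}, Jensen's inequality and $\ell_{t+1}\ge0$ give
\begin{equation}\label{eq:u}
u_{t+1}\le u_t-\be\mu^2y_t^2\qquad(t<T).
\end{equation}
In particular $u_t$ is nonincreasing. Taking expectations in Lemma~\ref{lem:grad}(b) at time $t\wedge\tau$ gives
\begin{equation}\label{eq:tu}
\be tu_t\le\be\sum_{s<t}u_s\le2\Lambda(a_t+1)\qquad(t\le T).
\end{equation}
For $1\le t\le t'\le\min(2t,T)$, Cauchy--Schwarz, \eqref{eq:u} and \eqref{eq:tu} yield
\[
a_{t'}-a_t\le\Bigl(\be t\cdot\be\sum_{t\le s<t'}y_s^2\Bigr)^{1/2}\le\frac{\sqrt{\be tu_t}}\mu\le\frac{\sqrt{2\Lambda(a_t+1)}}\mu .
\]
Hence $\sqrt{a_{t'}+1}\le\sqrt{a_t+1}+\sqrt\Lambda/\mu$. We have $a_1\le1$, and $\lceil\log_2T\rceil\le2\Lambda$ doublings reach $T$. By \eqref{eq:budget},
\[
a_T+1\le\bigl(\sqrt2+2\Lambda^{3/2}/\mu\bigr)^2\le16\Lambda^3/\mu^2\le p\bar A .
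\]
Markov's inequality gives $\Pr(\tau\le T)\le a_T/(\bar A-1)\le p$. By \eqref{eq:tu}, $u_T\le pN/(\be T)$, so also
\[
\Pr\bigl(\tau>T,\ \ell_T>N/(\be T)\bigr)\le p .
\]
Outside these two events the loss bound holds. Moreover, Fact~\ref{f:G} and Lemma~\ref{lem:grad}(a) give
\[
\E\Bigl[1_{\tau>T}\,\be\sum_{t<T}\|\loss^{(t)}\|_F\Bigr]\le8\sqrt N\,a_T\le\frac{pN^{3/2}}{10}.
\]
The bound from \eqref{eq:tu} is in fact $u_T\le2\Lambda p\bar A/(\be T)\le pN/(40\be T)$. So the probability that $\tau>T$ and at least one of the two conclusions fails is at most $p/40+p/10\le p$. Both conclusions therefore hold with probability at least $1-2p$.

For gradient descent, the run is determined by the initialization. An event of conditional probability at least $1-2p\ge1/3$ is then certain. \qed

\subsection{Proof of Theorem~\ref{thm:alld}}

Let $\lambda$ be as in Lemma~\ref{lem:kernel}. Apply Lemma~\ref{lem:net} with $R=\sqrt M$ and $\beta=\sqrt{\lambda/n}/8$. Our width condition implies the one in that lemma, and also $\epsilon_0\le\lambda/(4n)\le\delta/4$. Let $\Jac$ be the stack of $\Jac_1,\dots,\Jac_n$. Then $\Jac(0)\Jac(0)^\top\succeq\frac34\lambda I$. Throughout the ball of radius $R$, for either encoder,
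\begin{equation}\label{eq:stack}
\|\Jac-\Jac(0)\|\le\sqrt\lambda/8,\qquad \|\Jac^\top y\|\ge\tfrac12\sqrt\lambda\,\|y\|\quad\text{for all }y .
\end{equation}
Lemma~\ref{lem:net}(d) gives $|Z_0|\le C\sqrt\Lambda$, so $\ell_0\le\log n+2|Z_0|^2\le C\Lambda$.

\paragraph{Initial queries.}
Condition on the hidden layers and let $i\ne j$. By Lemmas~\ref{lem:kernel}(a) and~\ref{lem:net}(a), the Gram matrix of the last hidden vectors of $\x_i,\x_j$ has least eigenvalue at least $\delta^2/4-2\epsilon_0^2\ge\delta^2/8$. The component of the first vector orthogonal to the second thus has squared norm $b\ge\delta^2/8$. Given $q_j$, the variable $\dist(q_i,\R q_j)^2$ has the law of $b\chi^2_{d-1}/d$. Use the Chernoff bound $\Pr(\chi^2_{d-1}\le x(d-1))\le(ex)^{(d-1)/2}$ with $x=1/(e\zeta^2)$, and a union bound. With probability at least $1-p$,
\[
\dist(q_i,\R q_j)\ge\nu:=\delta/(7\zeta)\qquad\text{for all }i\neq j .
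\]
Then $\|q_i+aq_j\|\ge\nu\max(1,|a|)$ for all real $a$. So these distances remain at least $\nu/2$ if each query moves by at most $\nu/4$.

\paragraph{Induction.}
We show for all $t\le T$ that $\|w_t\|\le\nu/8$ and $\|v_t\|\le R/2$, and that
\begin{equation}\label{eq:desc2}
\ell_{s+1}\le\ell_s-\tfrac14\bg\|\nabla_v\ell_s\|^2\qquad(s<t).
\end{equation}
This is trivial for $t=0$. Assume it up to some $t<T$. Since $\|\Jac_i\|\le2$, we have $|Q_t-Q_0|\le\nu/4$ and $|K_t|\le CR$. Fact~\ref{f:G} gives $\|\nabla_v\ell_t\|\le4g_t|Q_t|$ and $\|\nabla_w\ell_t\|\le4g_t|K_t|$. So the next steps in $v$ and $w$ have length at most $1$ and stay in the ball. At both of their ends, $|Q|\le C\sqrt\Lambda$ and $|K|\le CR$.

By Fact~\ref{f:step}, the keys change by $\Delta K=-\bg\bar\Jac\nabla_v\ell_t$. By \eqref{eq:stack}, $\|\bar\Jac-\Jac(v_t)\|\le\sqrt\lambda/4$ and
\[
\ip{\nabla_K\ell_t,\Delta K}\le-\bg\|\nabla_v\ell_t\|^2+\bg\tfrac{\sqrt\lambda}4\|\nabla_K\ell_t\|_F\|\nabla_v\ell_t\|\le-\tfrac12\bg\|\nabla_v\ell_t\|^2 .
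\]
Also $|\Delta K|\le2\bg\|\nabla_v\ell_t\|$. The analogous bounds hold for $\Delta Q$. Furthermore,
\[
\|\Delta Y\|_\infty\le CR|\Delta Q|+C\sqrt\Lambda|\Delta K|,\qquad
\ip{G_t,\Delta Q\Delta K^\top}\le|\Delta Q|^2+|\Delta K|^2 .
\]
Fact~\ref{f:smooth} now gives
\[
\ell_{t+1}\le\ell_t-\bigl(\tfrac12-C\Lambda\bg\bigr)\bg\|\nabla_v\ell_t\|^2-\bigl(\tfrac12-CM\be\bigr)\be\|\nabla_w\ell_t\|^2 ,
\]
which proves \eqref{eq:desc2} for $s=t$.

For $s\le t$ we have $\ell_s\le C\Lambda$. Lemma~\ref{lem:sep} and \eqref{eq:stack} therefore give $\|\nabla_v\ell_s\|\ge\mu_1\ell_s$, where
\[
\mu_1=c\sqrt\lambda\,\nu\,n^{-5/2}\Lambda^{-1},\qquad \Lambda^2/\mu_1^2\le CM/C_0 .
\]
By \eqref{eq:desc2}, each step increases $1/\ell_s$ by at least $\bg\mu_1^2/4$. Hence
\begin{equation}\label{eq:rate2}
\ell_s\le\frac4{\bg\mu_1^2s}\le\frac Ms\quad(1\le s\le t+1),\qquad
\sum_{s\le t}g_s\le1+\frac{4(1+\log T)}{\bg\mu_1^2}\le M .
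\end{equation}
By Cauchy--Schwarz and \eqref{eq:desc2}, the steps of $v$ with index in $[s,2s)\cap[1,t]$ have total length at most $(4\bg s\ell_s)^{1/2}\le4/\mu_1$. Summing over dyadic blocks gives $\|v_{t+1}\|\le1+8\Lambda/\mu_1\le R/2$. Finally,
\[
\|w_{t+1}\|\le C\be R\sum_{s\le t}g_s\le CM^{-1/2}\le\nu/8 .
\]
This closes the induction. Both conclusions follow from \eqref{eq:rate2} and $\|\loss^{(s)}\|_F\le CRg_s$. \qed

\section{Auxiliary Lemmas}

The first lemma uses the method of high entrywise powers, as in \citet{panigrahi} and \citet{nguyen}.

\begin{lemma}[Kernels]\label{lem:kernel}
With $\lambda=c\delta/\sqrt{\log 2n}$ and $\kappa=C\delta^{-3}\log^{3/2}(2n)$:
\begin{itemize}
\item[(a)] $0\le(\Sigma_l)_{ij}\le1-\delta^2/4$ for $i\ne j$ and $1\le l\le L$;
\item[(b)] $H\succeq\lambda I$ and $\kappa^{-1}H\preceq\Sigma\preceq3LH$;
\item[(c)] $H\succeq cL^{-3}XX^\top$.
\end{itemize}
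\end{lemma}

\begin{proof}
We have $\varrho'(u)=\frac12+\frac1\pi\arcsin u$. So $\varrho$ is increasing, convex and $1$-Lipschitz on $[-1,1]$, with $\varrho(-1)=0$ and $\varrho(1)=\varrho'(1)=1$. By the series of $\arcsin$, the Taylor coefficients of $\varrho$ and $\varrho'$ are nonnegative, and their sums over degrees at least $s\ge1$ are at least $cs^{-3/2}$ and $cs^{-1/2}$ respectively. By the Schur product theorem, all $\Sigma_l$ and $\varrho'(\Sigma_l)$ are positive semidefinite with unit diagonal.

(a) Integrating $\sqrt{2u}\le\arccos(1-u)\le\pi\sqrt{u/2}$ gives
\begin{equation}\label{eq:rho}
0.3\,u^{3/2}\le\varrho(1-u)-(1-u)\le0.5\,u^{3/2}.
\end{equation}
Thus $u_l=1-F_l(1-\delta^2/2)$ is nonincreasing and $u_{l+1}\ge(1-\delta/2)u_l$. Since $L\delta\le1$, we get $u_l\ge\delta^2/4$ for $l\le L$. Now use $\x_i^\top\x_j\le1-\delta^2/2$ and monotonicity.

(b) Let $s\ge s_0=\lceil8\delta^{-2}\log2n\rceil$. For $l\ge1$, part (a) and Gershgorin's theorem give $\frac12I\preceq\Sigma_l^{\circ s}\preceq\frac32I$. For $l=0$, at most one $\x_j$ is at distance less than $\delta/2$ from $-\x_i$, and all other $j\neq i$ have $|\x_i^\top\x_j|\le1-\delta^2/8$. So $\Sigma_0^{\circ s}\preceq3I$. Since $L\ge2$,
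\[
\Sigma=\varrho(\Sigma_{L-1})\succeq cs_0^{-3/2}I,\qquad\varrho'(\Sigma_{L-1})\succeq cs_0^{-1/2}I .
\]
Every $H_l$ is the entrywise product of $\varrho'(\Sigma_{L-1})$ and a positive semidefinite matrix with unit diagonal. Hence $H\succeq\lambda I$.

Write $F_{L-l}(u)=\sum_s\alpha_su^s$. Then $\alpha_s\ge0$, $\sum_ss\alpha_s=1$ and $\Sigma=\sum_s\alpha_s\Sigma_l^{\circ s}$. The chain rule and a split at $s_0$ give
\[
H_l=\sum_ss\alpha_s\Sigma_l^{\circ s}\preceq s_0\Sigma+3I\preceq Cs_0^{3/2}\Sigma .
\]
In the other direction, $u\varrho'(u)$ dominates both $\varrho(u)-1/\pi$ and $u/2$ coefficientwise, and $\Sigma_{L-1}\succeq\mathbf1\mathbf1^\top/\pi$. So $\Sigma\preceq H_{L-1}+\Sigma_{L-1}\preceq3H_{L-1}\preceq3LH$.

(c) Each $H_l$ is an entrywise power series in $XX^\top$ with nonnegative coefficients. Its linear coefficient is at least $F_l'(0)F_{L-l}'(F_l(0))=F_L'(0)$. By convexity of $F_L$ and \eqref{eq:rho},
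\[
F_L'(0)\ge F_L(0)-F_L(-1)=F_L(0)-F_{L-1}(0)\ge0.3\,(1-F_{L-1}(0))^{3/2}.
\]
The argument of (a), with $1/L$ in place of $\delta$, gives $1-F_{L-1}(0)\ge1/(4L^2)$.
\end{proof}

For an input $\x$, put $\h_{-1}=\x$ and $\h_l=\sigma(\W_l\h_{l-1})$, and let $\D_l$ be the diagonal matrix with entries $\sigma'(\W_l\h_{l-1})$. For $u\in\R^d$, put $\bb_L(u)=\sqrt{2d/m}\,u$ and $\bb_l(u)=\D_l\W_{l+1}^\top\bb_{l+1}(u)$. An extra index $i$ refers to the input $\x_i$. Then
\begin{equation}\label{eq:jac}
\Jac_i^\top u=L^{-1/2}\bigl(\bb_{i,l}(u)\,\h_{i,l-1}^\top\bigr)_{l=0}^L .
\end{equation}
We quote two results.

\begin{lemma}[{\citealp[Lemmas 8.2, 8.6 and 8.7]{als}}]\label{lem:als}
Fix a unit input. Let $\omega\le cL^{-6}\log^{-3}m$ and $m\omega^{2/3}L\ge C(d+\log m)$. With probability $1-e^{-\Omega(m\omega^{2/3}L)}$, whenever $\max_l\|\W_l-\W_l^{(0)}\|\le\omega$, we have for all $l<L$ and all unit $u$
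\[
\|\h_l-\h_l^{(0)}\|\le C\omega L^{5/2}\sqrt{\log m},\qquad
\|\bb_l(u)-\bb_l^{(0)}(u)\|\le C\omega^{1/3}L^2\sqrt{\log m}.
\]
\end{lemma}

\begin{remark}
\citet{als} freeze the first and last layers. The form with all layers moving is in \citet[Appendix B]{wen}, and it reduces to theirs as follows. Prepend a frozen layer, whose output $a$ has norm in $[1/2,2]$. A Gaussian layer applied to $a/\|a\|$ has the law of $\W_0\x$, and a change $\Delta$ of $\W_0$ is reproduced by $\Delta\x a^\top/\|a\|$. By homogeneity, the factor $\|a\|$ does not affect the matrices $\D_l$. A change of $\W_L$ adds at most $C\omega\sqrt L$ to the second bound, because their Lemma 8.6 bounds products of perturbed hidden layers by $C\sqrt L$.
\end{remark}

\begin{lemma}[{\citealp[Theorem 1.4]{liaw}}]\label{lem:dev}
Let $A$ have $d$ rows and independent $N(0,1/d)$ entries, and let $\mathcal T$ be bounded. With $z$ standard Gaussian, the following holds with probability at least $1-e^{-u^2}$:
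\[
\sup_{x\in\mathcal T}\bigl|\|Ax\|-\|x\|\bigr|\le\frac C{\sqrt d}\Bigl(\E\sup_{x\in\mathcal T}\ip{z,x}+u\sup_{x\in\mathcal T}\|x\|\Bigr).
\]
\end{lemma}

The next lemma collects all that we need about the networks. Its part (b) follows the Gaussian conditioning argument of \citet{exact}.

\begin{lemma}[Wide networks]\label{lem:net}
Let $R\ge1$, $0<\beta\le1/4$ and $m\ge CdL^{11}R^2\beta^{-6}\log^6(nm)$. Put
\[
\epsilon_0=CL^{3/2}\bigl((d+\log nm)/m\bigr)^{1/4}\le\beta .
\]
With probability $1-O(m^{-1})$, for both encoders and all $i,j$:
\begin{itemize}
\item[(a)] $|\ip{\h^{(0)}_{i,L-1},\h^{(0)}_{j,L-1}}-\Sigma_{ij}|\le\epsilon_0^2$;
\item[(b)] $\|\Jac_i(0)\Jac_j(0)^\top-H_{ij}I_d\|\le\epsilon_0$;
\item[(c)] $\|\Jac_i(w)-\Jac_i(0)\|\le\beta$ and $\|\Jac_i(w)\|\le2$ whenever $\|w\|\le R$;
\item[(d)] $\bigl|\|Z_0^\top y\|-\|\bS^{1/2}y\|\bigr|\le\bigl(C\sqrt{\log(nm)/d}+\epsilon_0\bigr)\|y\|_1$ for all $y\in\R^{2n}$.
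\end{itemize}
\end{lemma}

\begin{proof}
Put $\epsilon=\sqrt{(d+\log nm)/m}$. Each estimate below with error $O(\epsilon)$ is a Gaussian or Bernstein bound that fails with probability at most $e^{-C(d+\log nm)}$, where $C$ can be taken large. This permits a union bound over pairs of inputs, layers, and pairs $u,u'$ in a $1/4$-net of the unit sphere of $\R^d$. Unprimed quantities refer to $(\x_i,u)$ and primed ones to $(\x_j,u')$, at initialization.

(a) Condition on the layers below $l$, and let $\phi$ be the cosine between $\h_{l-1}$ and $\h'_{l-1}$. Then $\ip{\h_l,\h_l'}/(\|\h_{l-1}\|\|\h'_{l-1}\|)$ is an average of $m$ independent sub-exponential variables with mean $\varrho(\phi)$. So each layer multiplies norms by $1+O(\epsilon)$ and replaces $\phi$ by $\varrho(\phi)+O(\epsilon)$. As $\varrho$ is $1$-Lipschitz,
\[
\ip{\h_{l-1},\h'_{l-1}}=(\Sigma_l)_{ij}+O(L\epsilon).
\]
This proves (a). Similarly $\frac2m\tr(\D_l\D_l')=\varrho'(\phi)+O(\epsilon)$. Since $\varrho'$ is $\frac12$-H\"older, this equals $\varrho'((\Sigma_l)_{ij})+O(\sqrt{L\epsilon})$.

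(b) Fix $1\le l<L$, and let $\Pi$ project onto the span of $\h_{l-1},\h'_{l-1}$. We first show $\|\Pi\W_l^\top\bb_l\|=O(\epsilon)$. Let $e$ belong to an orthonormal basis of this span, chosen from the layers below $l$. Then
\[
e^\top\W_l^\top\bb_l=\sqrt{2d/m}\;u^\top\W_Ly,\qquad y=\D_{L-1}\W_{L-1}\cdots\D_l\W_le .
\]
By the sign symmetry of the rows, each factor $\D_a\W_a$ preserves the conditional expectation of the squared norm. By Bernstein's inequality it multiplies the norm by $1+O(\epsilon)$, so $\|y\|\le2$. Since $\W_L$ is independent of $y$, the claim follows. The same holds for $\bb_l'$.

Now let $\widetilde\W=\W_l(I-\Pi)+\W_l^*\Pi$, where $\W_l^*$ is an independent copy of $\W_l$. Condition on $\W_l\Pi$ and on all other layers. This fixes $\bb_l,\bb_l',\D_{l-1},\D'_{l-1}$, while $\widetilde\W$ has independent $N(0,2/m)$ entries. If $\|\bb_l\|,\|\bb_l'\|\le2$, then
\[
\|(\W_l-\widetilde\W)^\top\bb_l\|\le\|\Pi\W_l^\top\bb_l\|+\|\Pi\W_l^{*\top}\bb_l\|=O(\epsilon),
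\]
and likewise for $\bb_l'$. Bernstein's inequality over the columns of $\widetilde\W$ then gives
\[
\ip{\bb_{l-1},\bb'_{l-1}}=\tfrac2m\tr(\D_{l-1}\D'_{l-1})\ip{\bb_l,\bb_l'}+O(\epsilon).
\]
At the top, independence of $\W_L$ gives $\ip{\bb_{L-1},\bb'_{L-1}}=\frac2m\tr(\D_{L-1}\D'_{L-1})\ip{u,u'}+O(\epsilon)$ directly. Downward induction yields
\[
\ip{\bb_l,\bb_l'}=\ip{u,u'}\prod_{a=l}^{L-1}\varrho'((\Sigma_a)_{ij})+O(L\sqrt{L\epsilon}),
\]
where the case $i=j$, $u=u'$ maintains the bound $\|\bb_l\|\le2$. By bilinearity, the estimate extends from the net to all unit $u,u'$. Insert it in \eqref{eq:jac}. The term $l=L$ contributes $O(d/m)$, and (b) follows.

(c) Apply Lemma~\ref{lem:als} to each input with $\omega=c\beta^3L^{-6}\log^{-3}m$. The width condition gives $R\sqrt{2d/(mL)}\le\omega$ and $m\omega^{2/3}L\ge C(d+\log nm)$, so a union bound applies. The initial vectors $\h_l$ and $\bb_l(u)$ have norm at most $2$ for unit $u$. By \eqref{eq:jac}, $\|\Jac_i(w)-\Jac_i(0)\|\le C\omega^{1/3}L^2\sqrt{\log m}\le\beta$. Together with (b), this gives $\|\Jac_i(w)\|\le2$.

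(d) Given the hidden layers, $Z_0^\top$ has the law of $A\widehat\bS^{1/2}$. Here $A$ is as in Lemma~\ref{lem:dev}, and $\widehat\bS$ is block diagonal with the two Gram matrices from (a). The image of the unit $\ell_1$ ball under $\widehat\bS^{1/2}$ is the convex hull of $4n$ vectors of norm at most $2$. For this set the expectation in Lemma~\ref{lem:dev} is at most $C\sqrt{\log2n}$. Apply that lemma with $u^2=\log m$. Finally, by (a),
\[
\bigl|\|\widehat\bS^{1/2}y\|-\|\bS^{1/2}y\|\bigr|\le|y^\top(\widehat\bS-\bS)y|^{1/2}\le\epsilon_0\|y\|_1 .\qedhere
\]
\end{proof}

\section{Proof of Gradient Bounds}\label{app:grad}

\subsection{Key Calculations}

Fix a sequence of batches and the resulting trajectory. Define
\begin{gather*}
J=\diag(I_n,-I_n),\qquad \Gamma=\bH^{-1/2}\bS\bH^{-1/2},\qquad B_s=\bH^{1/2}\hat\bG_s\bH^{1/2},\\
\Phi_0=I,\qquad\Phi_{s+1}=e^{-\be B_s}\Phi_s,\qquad \Psi_{t,s}=\bH^{1/2}\Phi_t\Phi_s^{-1}\bH^{-1/2},\\
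P_t=\Psi_{t,0}\bS\Psi_{t,0}^\top=\bH^{1/2}\Phi_t\Gamma\Phi_t^\top\bH^{1/2},\qquad V_t=\tr(\Phi_t\Gamma\Phi_t^\top)-\tr\Gamma .
\end{gather*}
Thus $\Psi_{t,s}=e^{-\be\bH\hat\bG_{t-1}}\cdots e^{-\be\bH\hat\bG_s}$. The matrix $P_t$ is our full-rank substitute for $Z_tZ_t^\top$, and $V_t$ is the potential.

Lemma~\ref{lem:kernel} gives $\kappa^{-1}I\preceq\Gamma\preceq3LI$. The columns of $H^{1/2}$ are unit vectors, so $\|H^{1/2}\hat G_sH^{1/2}\|_F\le\|\hat G_s\|_1$. Using also $\|H\|_\infty\le1$, we get
\begin{equation}\label{eq:B}
\|B_s\|\le2\hat g_s,\qquad\|B_s\|_F^2\le8\hat g_s^2,\qquad\|\bH\hat\bG_s\|_{\rm row}\le2\hat g_s .
\end{equation}

\begin{lemma}\label{lem:sym}
For every $t$, we have $V_t\ge0$ and $\|\Phi_t^{-1}\|^2=\|\Phi_t\|^2\le2+2\kappa V_t$. The upper left $n\times n$ block of $P_t$ is at least $H/\kappa$ in the semidefinite order.
\end{lemma}

\begin{proof}
$B_s$ is symmetric and $JB_s=-B_sJ$, so $e^{-\be B_s}Je^{-\be B_s}=J$. Hence $\Phi_t^\top J\Phi_t=\Phi_tJ\Phi_t^\top=J$ and $\Phi_t^{-1}=J\Phi_t^\top J$. This gives the equality of norms.

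The positive definite matrix $O=\Phi_t^\top\Phi_t$ satisfies $JOJ=O^{-1}$. Since $\Gamma$ is block diagonal, $J\Gamma J=\Gamma$, and so $\tr(\Gamma O)=\tr(\Gamma O^{-1})$. Therefore
\[
V_t=\tfrac12\tr\bigl(\Gamma(O+O^{-1}-2I)\bigr).
\]
The matrix $O+O^{-1}-2I$ is positive semidefinite with trace at least $\|O\|-2$. As $\Gamma\succeq I/\kappa$, both claims on $V_t$ follow. Finally, $\kappa\Phi_t\Gamma\Phi_t^\top\succeq\Phi_t\Phi_t^\top\succeq\Phi_tJ\Phi_t^\top=J$. Conjugate by $\bH^{1/2}$ and take the upper left block.
\end{proof}

\begin{lemma}[Margin]\label{lem:margin}
For every batch, $\|H^{1/2}GH^{1/2}\|_F\ge3\sqrt\kappa\,\mu g$.
\end{lemma}

\begin{proof}
Let $\Pi$ project onto the subspace that defines $r$. For $i\neq j$,
\[
\x_i^\top\Pi(\x_i-\x_j)\ge\frac{\delta^2}2-\frac\delta4\cdot\frac\delta2\ge\frac{\delta^2}4 .
\]
By Fact~\ref{f:G},
\[
\sqrt r\,\|X^\top GX\|_F\ge-\ip{\Pi,X^\top GX}=\sum_{i\ne j}G_{ij}\,\x_i^\top\Pi(\x_i-\x_j)\ge\frac{\delta^2g}4 .
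\]
Apply Lemma~\ref{lem:kernel}(c) to each factor $H$ in $\tr(G^\top HGH)$. This gives
\begin{equation}\label{eq:margin}
\|H^{1/2}GH^{1/2}\|_F\ge cL^{-3}\|X^\top GX\|_F\ge\frac{c\,\delta^2g}{4L^3\sqrt r}\ge3\sqrt\kappa\,\mu g,
\end{equation}
once the constant in $\mu$ is small enough.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:grad}}

Work on the event of Lemma~\ref{lem:net} with $R=N^{3/2}$ and $\beta=N^{-4}/20$. The conditions on $m$ and $d$ make that lemma applicable, and turn its part (d) into
\begin{equation}\label{eq:init}
\bigl|\|Z_0^\top y\|-\|\bS^{1/2}y\|\bigr|\le\frac{\|y\|_1}{40N^{5/2}}\qquad(y\in\R^{2n}).
\end{equation}
We prove by induction that, for every $t\le T$ with $A_t\le\bar A$,
\begin{align}
3L\|\Phi_t\|^2&\le N,\label{eq:I1}\\
\bigl|\|Z_t^\top y\|-\|P_t^{1/2}y\|\bigr|&\le\frac{\|y\|_1}{20\sqrt N}\qquad(y\in\R^{2n}).\label{eq:I2}
\end{align}
Both hold at $t=0$.

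We first record their consequences. By \eqref{eq:I1}, $\|\Phi_t\Gamma\Phi_t^\top\|\le N$, so the diagonal entries of $P_t$ are at most $N$. Taking coordinate vectors in \eqref{eq:I2} gives $|Z_t|\le2\sqrt N$, which is part (a). For $y=e_i\pm e_{n+j}$, the squares of the two norms in \eqref{eq:I2} differ by at most $5\sqrt N/(10\sqrt N)=1/2$. By polarization, the upper right block $P_t^{qk}$ of $P_t$ satisfies
\begin{equation}\label{eq:logit}
\|Y_t-P_t^{qk}\|_\infty\le1/4 .
\end{equation}
Now let $A_t\le\bar A$, and assume \eqref{eq:I1} and \eqref{eq:I2} at all times $s<t$.

\paragraph{Step 1. The output recursion.}
Step $s$ moves each of $w,v$ by at most $4\be\hat g_s|Z_s|$. Up to time $t$ the total is at most $8\sqrt N\bar A\le R$, so all these steps lie in the ball of Lemma~\ref{lem:net}. By Fact~\ref{f:step}, step $s$ changes $q_i$ by
\[
-\be\sum_j\bar\Jac_i\,\Jac_j(w_s)^\top(\hat G_sK_s)_j ,\qquad\text{where}\quad
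\|\bar\Jac_i\Jac_j(w_s)^\top-H_{ij}I\|\le\epsilon_0+4\beta\le5\beta .
\]
Here $(\cdot)_j$ denotes row $j$, and $\sum_j\|(\hat G_sK_s)_j\|\le2\hat g_s|Z_s|$. The keys behave in the same way. Hence
\begin{equation}\label{eq:rec}
Z_{s+1}=Z_s-\be\bH\hat\bG_sZ_s+E_s,\qquad|E_s|\le\tfrac12N^{-4}\be\hat g_s|Z_s| .
\end{equation}
If $\|A\|_{\rm row}\le1$, then $\|e^{-A}-I+A\|_{\rm row}\le\|A\|_{\rm row}^2$. With \eqref{eq:B} and $4\be\le\frac12N^{-4}$, this gives
\begin{equation}\label{eq:rec2}
Z_{s+1}=e^{-\be\bH\hat\bG_s}Z_s+E_s',\qquad|E_s'|\le2N^{-7/2}\be\hat g_s .
\end{equation}

\paragraph{Step 2. The potential.}
We have $V_{s+1}-V_s=\tr\bigl((e^{-2\be B_s}-I)\Phi_s\Gamma\Phi_s^\top\bigr)$. Also $e^{-x}-1\le-x+x^2$ for $|x|\le1$. Using in turn \eqref{eq:B}, \eqref{eq:logit} and Fact~\ref{f:convex},
\begin{align*}
V_{s+1}-V_s&\le-2\be\tr(\hat\bG_sP_s)+4\be^2N\|B_s\|_F^2\\
&\le4\be\bigl(-\ip{\hat G_s,P_s^{qk}}+8\be N\hat g_s\bigr)\\
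&\le4\be\bigl(-\ip{\hat G_s,Y_s}+\hat g_s\bigr)\\
&\le4\be\bigl(-\hat\ell_s+(\Lambda+1)\hat g_s+ke^{-\Lambda}\bigr).
\end{align*}
Sum over $s<t$. Since $V_0=0$ and $\be Tke^{-\Lambda}\le1$,
\[
\tfrac14V_t+\be\sum_{s<t}\hat\ell_s\le(\Lambda+1)A_t+1\le3\Lambda\bar A .
\]
As $V_t\ge0$, this proves part (b). As $\hat\ell_s\ge0$, Lemma~\ref{lem:sym} gives
\[
3L\|\Phi_t\|^2\le3L(2+24\kappa\Lambda\bar A)\le78L\kappa\Lambda\bar A\le N,
\]
which is \eqref{eq:I1} at time $t$.

\paragraph{Step 3. The rows of the propagator.}
For $s<t$,
\[
\Psi_{t,s}-\Psi_{t,s+1}=-\be\,\bigl(\bH^{1/2}U_s\bH^{1/2}\bigr)\hat\bG_s,\qquad
U_s=\Phi_t\Phi_{s+1}^{-1}\int_0^1e^{-a\be B_s}\,da .
\]
By Lemma~\ref{lem:sym} and \eqref{eq:I1}, now known up to time $t$, we have $\|U_s\|\le e^{2\be}N/(3L)\le N/2$. The columns of $\bH^{1/2}$ are unit vectors, so $\|\bH^{1/2}U_s\bH^{1/2}\|_\infty\le N/2$. Since $\|\hat\bG_s\|_1=4\hat g_s$, each row of the difference has $\ell_1$ norm at most $2N\be\hat g_s$. Telescoping from $\Psi_{t,t}=I$ gives
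\begin{equation}\label{eq:row}
\|\Psi_{t,s}\|_{\rm row}\le1+2N\bar A\le N^2\qquad(0\le s\le t).
\end{equation}

\paragraph{Step 4. Closing the induction.}
By \eqref{eq:rec2}, $Z_t=\Psi_{t,0}Z_0+\sum_{s<t}\Psi_{t,s+1}E_s'$. By \eqref{eq:row} and $\bar A\le N/80$,
\[
|Z_t-\Psi_{t,0}Z_0|\le2N^{-3/2}\bar A\le\frac1{40\sqrt N}.
\]
The bound \eqref{eq:init} holds for all vectors simultaneously, so we may apply it to $\Psi_{t,0}^\top y$. This vector has $\ell_1$ norm at most $N^2\|y\|_1$. Hence
\[
\bigl|\|(\Psi_{t,0}Z_0)^\top y\|-\|P_t^{1/2}y\|\bigr|\le\frac{\|y\|_1}{40\sqrt N}.
\]
The last two displays give \eqref{eq:I2} at time $t$.

\paragraph{Step 5. The lower bound.}
For $a\in[n]$, let $y_a=(G_tH^{1/2}e_a,0)\in\R^{2n}$. By Minkowski's inequality,
\[
\Bigl(\sum_a\|y_a\|_1^2\Bigr)^{1/2}\le\sum_{i,j}|(G_t)_{ij}|\Bigl(\sum_a(H^{1/2})_{ja}^2\Bigr)^{1/2}=2g_t .
\]
Lemmas~\ref{lem:sym} and~\ref{lem:margin} give $\sum_ay_a^\top P_ty_a\ge\kappa^{-1}\|H^{1/2}G_tH^{1/2}\|_F^2\ge9\mu^2g_t^2$. By \eqref{eq:I2} and $N\ge\mu^{-2}$,
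\[
\|H^{1/2}G_t^\top Q_t\|_F=\Bigl(\sum_a\|Z_t^\top y_a\|^2\Bigr)^{1/2}\ge3\mu g_t-\frac{g_t}{10\sqrt N}\ge2\mu g_t .
\]
This is part (c). \qed

\subsection{Proof of Lemma~\ref{lem:sep}}

Fix $j$, and let $\Pi$ project onto $q_j^\perp$. Put $y_j=0$ and $y_a=\Pi q_a/\|\Pi q_a\|$ for $a\neq j$. Then $q_a^\top y_a=\|\Pi q_a\|\ge q_a^\top y_b$ for all $a,b$. By Cauchy--Schwarz and Fact~\ref{f:G},
\[
\sqrt n\,\|G^\top Q\|_F\ge-\sum_{a,b}G_{ab}\,q_a^\top y_b=\sum_{a\ne b}G_{ab}\,q_a^\top(y_a-y_b)\ge\nu\sum_{a\ne j}G_{aj}.
\]
It remains to choose $j$.

Suppose some row $a$ of $Y$ attains its maximum at an index $j\neq a$. Whenever $j$ is a negative for $a$, its softmax probability is at least $1/(k+1)$. So $G_{aj}\ge\frac1n\cdot\frac k{n-1}\cdot\frac1{k+1}\ge\frac1{2n^2}$.

Otherwise every sample has loss at most $\log(k+1)\le\log n$. Then $1-e^{-x}\ge x/(1+x)$ gives $g\ge L_S/(1+\log n)$, and some column of $G$ has off-diagonal sum at least $g/n$. \qed

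\section{The Descent Property}\label{app:descent}

\begin{proof}[Proof of Lemma~\ref{lem:descent}]
For any choice of $\pi_t$ we have $A_{t+1}\le\bar A$, so \eqref{eq:rec} holds at step $t$. We drop the index $t$ and write $\Delta$ for the change in this step. By \eqref{eq:B}, \eqref{eq:rec} and $|Z|\le2\sqrt N$,
\begin{equation}\label{eq:dY}
|\Delta Z|\le6\be\hat g\sqrt N,\qquad\|\Delta Y\|_\infty\le2|Z||\Delta Z|+|\Delta Z|^2\le C\be N\hat g\le1 .
\end{equation}
The first-order term is
\[
\ip{G,\Delta Y}=-\be\ip{\bG Z,\bH\hat\bG Z}+\ip{\bG Z,E}+\ip{G,\Delta Q\Delta K^\top}.
\]
By Fact~\ref{f:G}, the last two summands are at most $8N^{-3}\be g\hat g$ and $72\be^2Ng\hat g^2$. The remainder in Fact~\ref{f:smooth} is at most $C\be^2N^2g\hat g^2$. Since $\hat g\le1$ and $\be\le N^{-4}$,
\[
\ell_{t+1}\le\ell_t-\be\ip{\bG Z,\bH\hat\bG Z}+CN^{-2}\be g\hat g .
\]
Now $\E_t\hat\bG=\bG$ and $\E_t\hat g=g$. Lemma~\ref{lem:grad}(c) gives $\|\bH^{1/2}\bG Z\|_F^2\ge4\mu^2g^2$, and \eqref{eq:budget} gives $CN^{-2}\le3\mu^2$. The lemma follows.
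\end{proof}

\begin{remark}[Tightness of the rate]
For gradient descent in Theorem~\ref{thm:equal}, convexity in $Y$ and \eqref{eq:dY} give
\[
\ell_{t+1}\ge\ell_t-C\be Ng_t^2\ge\ell_t(1-C\be Ng_t).
\]
Since $C\be Ng_t\le1/2$ and $g_t\le\ell_t$, we get $1/\ell_{t+1}\le1/\ell_t+2C\be N$. Hence $\ell_T\ge(\ell_0^{-1}+2C\be NT)^{-1}$. Once $\be NT\ge1/\ell_0$, this matches the upper bound $N/(\be T)$ up to a factor $O(N^2)$.
\end{remark}

\end{document}
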